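# The Size of the Asymptotic Batch Tree on Random Concepts

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hoeffding trees are designed to reproduce the tree that a greedy learner would grow from infinite data. This paper bounds the size of that tree on the random concepts introduced to evaluate them. Let the concept be a random decision tree with $s$ leaves over $d$ uniform binary attributes, with all leaves between levels $h$ and $H=O(h)$, and with $d\ge H^{3/2}$. With probability tending to one as $h$ grows, the greedy tree for information gain or the Gini index has $2^{\min(d,s)^{\Omega(1)}}$ nodes. The bound survives arbitrary tie-breaking with a threshold of $o(2^{-h})$. As a consequence, a learner that chooses its tests reliably, and splits only nodes that examples have reached, has expected error at least $n^{-1+\Omega(1)}$ after $n$ noise-free examples, for $s\le n\le 2^{\min(d,s)^{\Omega(1)}}$. In contrast, $\mathrm{poly}(s,\log d)$ examples determine the concept exactly.

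**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning; G.3 [Probability and Statistics]

**General Terms:** Decision trees, data streams, average-case analysis, lower bounds

## 1. INTRODUCTION

A stream learner that imitates a batch learner faces two limits: the quality of the imitation, and the quality of what is imitated. Research on Hoeffding trees has concentrated on the first. Domingos and Hulten [8] measure their algorithm against the *asymptotic batch tree* $DT_*$, which uses the attribute of highest true gain at every node. Later work has repaired their statistical test [2, 7, 15] and accelerated convergence to the same tree [13].

The second limit is known to be severe for parity and for other specially constructed concepts [4, 5]. One might expect it to be mild for the synthetic concepts of [8], which are random decision trees with random leaf labels over uniform attributes. Such concepts have become a standard benchmark [3, 13]. No adversary has arranged their gains, and random trees of logarithmic depth are learnable in polynomial time [12].

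This paper shows that the limit is severe there too. Let the first level containing leaves grow in proportion to the depth of the concept. If the concept has $s$ leaves and the number of attributes is polynomially related to $s$, then $DT_*$ has $2^{s^{\Omega(1)}}$ nodes with high probability. The worst case is at most $2^s$. Over a correspondingly long range of sample sizes, the error of a reliable imitator falls only as a power of the number of examples, with exponent below one. A better statistical test, more memory or rescanning cannot change this.

The next section states the results. Section 3 analyzes greedy splitting in a Gaussian limit, and Section 4 transfers the analysis to finite concepts. Related work and the limits of the results are discussed at the end.

## 2. RANDOM CONCEPTS AND THEIR BATCH TREES

Examples $\mathbf x$ are uniform on $\{\pm1\}^d$, and their class is $F(\mathbf x)\in\{\pm1\}$. The root of a tree has level 0. Logarithms are to base 2.

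DEFINITION 1. *A* random concept *with parameters $(d,h,H,f)$ is generated as follows. Nodes at levels less than $h$ are internal. Each node at levels $h,\dots,H-1$ is independently a leaf with probability $f$, and nodes at level $H$ are leaves. Each internal node tests a uniformly chosen attribute not tested by its ancestors. Leaves receive independent uniform classes.*

This is the generator of [8], with its fraction of leaves read as a probability. Taking $H=h$ gives a complete tree. The number of leaves $s$ lies between $2^h$ and $2^H$.

A node of a learned tree corresponds to a partial assignment $\rho$. Put $m=E[F\mid\rho]$ and $c_i=E[Fx_i\mid\rho]$. The gain of an unassigned attribute is
$$G_i=\Phi(m)-\tfrac12\big[\Phi(m+c_i)+\Phi(m-c_i)\big],$$
where $\Phi$ is the entropy or the Gini index as a function of the class mean. Both satisfy $\Phi''\le-1$, so
$$|c_i|\ge|c_k|\quad\Longrightarrow\quad G_i-G_k\ge\tfrac12(|c_i|-|c_k|)^2. \tag{1}$$
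The tree $DT_*$ splits on an attribute of largest gain and stops when all gains vanish. The VFDT system of [8] also treats gains within a threshold $\tau$ as tied. We count only nodes that this rule cannot affect.

DEFINITION 2. *A node of $DT_*$ is* $\tau$-forced *if, at that node and at each of its ancestors, the best attribute's gain exceeds both zero and every other attribute's gain by more than $\tau$.*

Such a node is an internal node of every tree that splits within $\tau$ of the best gain and stops only where no gain exceeds $\tau$.

THEOREM 1. *There are absolute constants $\alpha,\kappa\in(0,1)$ with the following property. Fix $f\in(0,1]$ and $\lambda\ge1$. Let $h\to\infty$, with $h\le H\le\lambda h$, $d\ge H^{3/2}$ and $0\le\tau=o(2^{-h})$. Put $q=\min(d,2^h)$. With probability tending to one over the concept, for every integer $t$ with $\log q\le t\le q^\alpha$, level $t$ of $DT_*$ contains at least $2^{\kappa t}$ $\tau$-forced nodes at which each class has probability at least $1/3$.*

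The proof occupies Sections 3 and 4. Since $DT_*$ tests only attributes that occur in the concept, it has at most $2^{\min(d,s)}$ leaves. Also $q\le\min(d,s)\le q^\lambda$. Thus, with high probability,
$$\log\log|DT_*|=\Theta(\log\min(d,s)).$$
The condition on $\tau$ is at the natural scale, because the best gain at the root has order $2^{-h}$ (see Lemma 8).

Now consider learning from $n$ independent examples. The intensional disagreement $\Delta_i$ of [8] is the probability that an example follows different paths in two trees. Call a test *mistaken* if its gain is more than $\tau$ below the best.

DEFINITION 3. *A learner is* data-driven *if it splits only nodes reached by at least one training example. It is* $\delta$-reliable *if, for every node $w$ of $DT_*$, given that it places no mistaken test at a proper ancestor of $w$, it places one at $w$ with probability at most $\delta$.*

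Hoeffding trees are data-driven. Reliability is the per-node guarantee that their test, and its later corrections, are meant to supply.

THEOREM 2. *Let the concept satisfy the conclusion of Theorem 1, with $q$ sufficiently large, and let $q\le n\le2^{q^\alpha/2}$. Let $DT$ be the output of a data-driven learner, with one predicted class per leaf. Then*
$$E[\Delta_i(DT,DT_*)]\ge\tfrac18\,n^{-(1-\kappa)}.$$
*If the learner is also $\delta$-reliable with $\delta\le1-2^{-\kappa/4}$, its expected error is at least $\frac1{24}n^{-(1-\kappa/2)}$.*

*Proof.* Choose $t$ with $2n\le2^t<4n$. Each of the $2^{\kappa t}$ nodes in Theorem 1 has mass $2^{-t}$, and so receives no example with probability at least $1/2$. It is then not an internal node of $DT$, and all its mass counts toward $\Delta_i$. Summing gives the first bound.

For the second, choose $t$ with $2n\le2^{(1-\kappa/4)t}<4n$, and let $w$ be one of the nodes at level $t$. The probability that no proper ancestor of $w$ has a mistaken test and that no example reaches $w$ is at least
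$$(1-\delta)^t-n2^{-t}\ge\tfrac12\,2^{-\kappa t/4}.$$
Because $w$ is $\tau$-forced, its subcube then lies within one leaf of $DT$ and contributes error at least $2^{-t}/3$. The expected error is therefore at least $\frac16 2^{-(1-3\kappa/4)t}\ge\frac16(4n)^{-(1-\kappa/2)}$. □

This slow convergence is a cost of greedy splitting. Two distinct functions computed by trees of depth at most $H$ differ with probability at least $4^{-H}$, and there are at most $(d+2)^{2^{H+1}}$ such trees. So after $O(8^H\log d)=\mathrm{poly}(s,\log d)$ examples, with high probability, every consistent tree of that depth has zero error.

## 3. THE GAUSSIAN TREE

The idea of the proof is as follows. A greedy learner may work for a long time inside the left subtree of a concept node before testing the node itself. When it does test the node, the right branch makes that work irrelevant, and the right subtree is grown anew below each path. Path counts for the two subtrees therefore multiply.

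Squaring the count in this way also squares the probability of the configuration. The main step, Lemma 5, restores the probability in a bounded number of levels, so that the squaring can be repeated.

### 3.1 Steps and intervals

The nodes of the *Gaussian tree* $T$ are the finite binary strings. Node $u$ has its own uniform attribute $x_u$, whose values $+1$ and $-1$ lead to $u0$ and $u1$. Let $X$ and all $g_u$ be independent standard normal variables, and set
$$X_\emptyset=X,\qquad X_{u0}=\frac{X_u+g_u}{\sqrt2},\qquad X_{u1}=\frac{X_u-g_u}{\sqrt2}.$$
The subtrees $T_u$ at any one level are independent Gaussian trees. Negating all the normal variables preserves the law. Let $F_K(\mathbf x)=2^{K/2}X_u$, where $u$ is the node of level $K$ reached by $\mathbf x$.

A *state* $\rho$ assigns finitely many attributes. Let $w_u(\rho)$ be the probability of reaching $u$ given $\rho$. The *mean* of the state, and the *coefficient* of an unassigned node, are
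$$m(\rho)=X+\sum_{u\text{ assigned}}w_u(\rho)\,2^{|u|/2}\rho_u g_u,\qquad c_u(\rho)=\frac{m(\rho,x_u{=}1)-m(\rho,x_u{=}{-1})}2. \tag{2}$$
These equal $E[F_K\mid\rho]$ and $E[F_Kx_u\mid\rho]$ once $K$ exceeds the levels involved.

By the Borel–Cantelli lemma, almost surely $|g_u|\le\Gamma2^{|u|/4}$ for all $u$ and some finite $\Gamma$. Also $w_u(\rho)\le\min(1,2^{|\rho|-|u|})$, so coefficients tend to zero with the level. For a reachable unassigned $u$, the variable $g_u$ occurs in $c_u$ and in no other coefficient. Hence, almost surely, every state has a nonzero mean and a unique coefficient of largest absolute value. We ignore the exceptional null event. Write $a(\rho)$ for that largest value and $a'(\rho)$ for the second largest.

A *step* assigns the node attaining $a$. It goes *up* or *down* according as the new mean is $m+a$ or $m-a$, and its *interval* is $I=[m-a,m+a]$. A *run* is a finite sequence of steps from the empty state.

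A step *covers* an interval $Q$ if $Q\subseteq I$. To handle ties we use a constant $\gamma\in(0,1)$, which will be chosen last. A step *firmly covers* $Q$ if
$$a'\le(1-\gamma)a\quad\text{and}\quad Q\subseteq[m-(1-\gamma)a,\ m+(1-\gamma)a].$$

Let $L$ and $R$ be the subtrees of the root. Subscripts denote quantities computed in these trees on their own. While the root is unassigned, the mean of $T$ is $(m_L+m_R)/\sqrt2$. The root's coefficient is $(m_L-m_R)/\sqrt2$, and the other coefficients are those of $L$ and $R$ divided by $\sqrt2$. This gives three rules, which also hold with $L$ and $R$ exchanged.

**Rule 1.** If the root is unassigned, the next step is in $L$, in $R$, or at the root, according as $a_L$, $a_R$ or $|m_L-m_R|$ is largest. A step in $L$ is $L$'s own next step and has interval $(I_L+m_R)/\sqrt2$. A root step has endpoints $\sqrt2m_L$ and $\sqrt2m_R$.

**Rule 2.** Suppose the root is unassigned and $L$'s next step covers $Q$, where $m_R\in Q$ and $a_R\le|Q|/2$. Then it is $T$'s next step, and in $T$ it covers $(Q+m_R)/\sqrt2$. The same holds for firm covering.

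**Rule 3.** Once the root is assigned toward $L$, the steps of $T$ are those of $L$, with means and coefficients multiplied by $\sqrt2$.

At the empty state, write $a(T)=\max_u2^{-|u|/2}|g_u|$ and $b(T)=\max(|X|,a(T))$. Gaussian tail bounds give $E[b]<\infty$ and $P(a(T)\le B)>0$ for every $B>0$. Also $a(T)$ is independent of $X$, and
$$b(T)\le(b(L)+b(R))/\sqrt2. \tag{3}$$

The *span* of a state is the size of the set consisting of its reachable assigned nodes and their ancestors. Assignments to unreachable nodes affect neither means nor coefficients. Disregarding them, there are finitely many states of any given span.

LEMMA 1. *Start at any state, fix a real $r$, and always step to the endpoint farther from $r$. After finitely many steps the interval excludes $r$.*

*Proof.* The distance $|m-r|$ is positive after one step, and it at least doubles at each step for which $r\in I$. But by (2), a state with $t$ assignments has $|m|\le|X|+\Gamma t2^{3t/4}$. □

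We call this sequence of steps the *escape from $r$*.

### 3.2 Fans

In a set of runs, a step of one run is a *fork* if another run agrees with it before that step and takes the other branch there.

DEFINITION 4. *A* fan of order $j$ *is a nonempty finite set of runs, none a prefix of another, each having exactly $2^j$ forks, and all ending with steps in the same direction.*

*A run or fan is* $\theta$-wide *if $|X|\ge\theta$ and all its steps cover $[-\theta,\theta]$.*

*A fan is* locked *if its runs share a prefix, the* stem, *containing a step, the* key, *whose interval $J$ has two properties: later steps of the stem have intervals at least as long as $J$, and all steps after the stem cover $J$.*

Every state on a $\theta$-wide run has $|m|\ge\theta$. A locked fan is $\theta$-wide whenever its stem is. We say that a run of $T$ *lifts* a run $\pi$ of $L$ if its steps in $L$ form $\pi$ and its last step is in $L$.

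LEMMA 2. *If $\pi'$ lifts the stem of a locked fan in $L$, then replacing the stem by $\pi'$ gives a locked fan in $T$ with the same order and key. A step after the stem that firmly covers the key interval in $L$ also does so in $T$.*

*Proof.* If the root is assigned before the key, apply Rule 3. Otherwise let $y=m_R$ at the time of the key. By Rule 1, $y\in J$ and $a_R\le|J|/2$, and the key's interval in $T$ is $J'=(J+y)/\sqrt2$.

All later steps of $L$ in the fan have $a_L\ge|J|/2$. So $R$ never moves again, and all later steps of $T$ have $a\ge a_L/\sqrt2\ge|J'|/2$.

If the root is still unassigned after $\pi'$, Rule 2 with $Q=J$ applies to all remaining steps. If it is assigned, they cover $\sqrt2J$ by Rule 3. This interval contains $J'$, since $(J+y)/2\subseteq J$. Both rules preserve directions and firmness. □

The next lemma widens and locks a fan, at a cost polynomial in its width.

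LEMMA 3. *Let $B\ge1$, $0<\theta\le1/2$ and $i=\lceil2\log(4B/\theta)\rceil$. Suppose that on an event $\mathcal E$ the tree has $b\le B$ and a $\theta$-wide fan. Then with probability at least $\theta^{C(B)}P(\mathcal E)$, where $C(B)$ depends only on $B$, the tree has $b\le3B$ and a $B$-wide locked fan. This fan consists of a stem assigning the first $i$ nodes of the leftmost path, followed by the given fan in a subtree satisfying $\mathcal E$. Steps that firmly covered $[-\theta,\theta]$ now firmly cover $[-4B,4B]$, which contains the key interval.*

*Proof.* Let $v_k=0^k$, $\xi_k=|X_{v_k}|$ and $R_k=T_{v_k1}$. Require that $T_{v_i}$ satisfy $\mathcal E$. For $k=i-1,\dots,0$ in turn, require that:

- $a(R_k)\le B$;
- $X_{v_k}$ and $X_{v_{k+1}}$ have opposite signs;
- $\xi_k\in[B,1.1B]$.

Given $T_{v_{k+1}}$, the last two conditions confine the mean of $R_k$ to a subinterval of $[-3B,3B]$ of length $\sqrt2B/10$. Each level thus succeeds with probability bounded below in terms of $B$, which gives the probability bound.

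The two child means at $v_k$ differ by $2\xi_{k+1}+\sqrt2\xi_k$. This exceeds $B$ for $k=i-1$ and exceeds $3.4B$ for smaller $k$. By Rule 1 and induction up the path, the first step of $T_{v_k}$ is at its root, and
$$a(T_{v_k})=\sqrt2\xi_{k+1}+\xi_k\le2.7B.$$
So assigning $v_0,\dots,v_{i-1}$ leftward is a run. The endpoints of step $k$ have opposite signs and magnitudes at least $2^{(k+1)/2}\xi_{k+1}\ge B$.

Take step 0 as the key. Its interval lies in $[-4B,4B]$ and has half-length at most $2.7B$. Step $k$ has half-length $2^{k/2}a(T_{v_k})$. This exceeds $3.4B$ for $1\le k<i-1$, and it exceeds $2.8B$ for $k=i-1$ because $i\ge4$. After the stem, Rule 3 multiplies everything by $2^{i/2}\ge4B/\theta$. □

We can also steer all the runs of a fan into an untouched sibling.

LEMMA 4. *Let $B\ge1$. Suppose $L$ has a $2B$-wide fan whose last steps go up, and $R$ has $a(R)\le B$ and mean $y\in[-B,-1/2]$. Extend each run by $L$'s escape from $y$, and then assign the root toward $R$. The result is a $1/2$-wide fan in $T$ of the same order, which makes no step in $R$. Steps that firmly covered $[-2B,2B]$ now firmly cover $[-1/2,1/2]$. The same holds with signs and directions reversed.*

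*Proof.* We have $|X|\ge B/\sqrt2$. Rule 2 with $Q=[-2B,2B]$ handles the original steps.

After them $m_L\ge2B$, and the escape increases $m_L$. Thus $m_L-y>a(R)$, and $R$ does not move. While $y\in I_L$ the step is in $L$, and its interval in $T$ contains $[\sqrt2y,B/\sqrt2]$. Once $y\notin I_L$ the step is at the root, with endpoints $\sqrt2y$ and $\sqrt2m_L$. Every run ends by going down. □

The escape used here is a prefix of the escape from 0, which depends only on $L$.

### 3.3 Restoring the probability

A fan can be inherited from either of two children. We show that by symmetry it passes through the parent with probability $1/2$, which is exactly critical. One further configuration raises this probability above $1/2$.

LEMMA 5. *There are absolute constants $p>0$ and $C\ge1$ with the following property. Let $B\ge1$. Suppose that with probability at least $p_0>0$ the tree has $b\le B$ and a $1$-wide locked fan with stem length at most $\ell$. Put $k=\lceil C\log(2B/p_0)\rceil$ and $\theta=1/(C(\ell+k))$. Then with probability at least $p$ the tree has a $\theta$-wide locked fan, obtained from such a fan by at most $k$ applications of Lemma 2. Stem length and spans increase by at most $Ck$.*

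*Proof.* Put $\mu=E[b]$ and $A=14\mu>1$. Let $U$ be the event
$$|X|\le A,\qquad|g_\emptyset|\ge4A,\qquad a(T_0),a(T_1)\le A.$$
It is invariant under negation, and $\zeta=P(U)$ lies in $(0,0.01)$. Put $p=\zeta/8$. By Lemma 1, choose $N\ge1$ such that the escape from 0, begun at the empty state, has length and spans at most $N$ except with probability $\zeta/32$.

Condition on $L$ and on a $\theta$-wide stem $\pi$ in it, chosen as a function of $L$, of length at most $\ell'=\ell+k(N+1)$. We make two attempts to lift $\pi$ so that every interval contains 0.

**First attempt.** Interleave $\pi$ with $R$'s escape from 0, always moving the subtree with the larger $a$. Stop when $\pi$ is finished, or earlier at a *collision*, meaning
$$|m_L|+|m_R|>\max(a_L,a_R).$$
The procedure never asks $R$ to move beyond its escape, since $|m_R|>a_R$ at the end of it. Before a collision, both $|m_L-m_R|$ and $|m_L+m_R|$ are at most $\max(a_L,a_R)$. So these moves are steps of $T$, and their intervals contain 0.

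If $m_Lm_R<0$ at the collision, the next step is at the root and its interval contains 0. Assign the root toward $L$, finish $\pi$, and declare success. If there is no collision, declare success when the initial mean of $R$ is negative.

Negating $R$ changes neither the interleaving nor the stopping time. Hence exactly one of $R$ and $-R$ succeeds. The attempt succeeds with probability $1/2$, and also with probability $1/2$ given $R\in U$.

**Second attempt.** Suppose $b(L)\le A$ and $R\in U$. The first step of $T$ is then at the root of $R$. Take the branch that makes $m_Lm_R<0$. Now $|m_L-m_R|\ge3A$, while $a_L,a_R\le\sqrt2A$. So the next step is at the root of $T$. Assign it toward $L$ and follow $\pi$. All these intervals contain 0.

Thus some attempt succeeds with probability exactly $\frac12+\frac\zeta2\mathbf 1[b(L)\le A]$.

**Width.** Discard $R$ if its escape violates the bound $N$. Also discard it if $|z+m_R(\rho)|<2\theta$ for some state $\rho$ of span at most $2N$ and some $z$ that is 0, the initial mean of $L$, or an endpoint of a step of $\pi$. Each $m_R(\rho)$ is normal with variance at least 1. The second loss is therefore $O(\ell'\theta)$, which is at most $\zeta/32$ when $C$ is large.

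Call $R$ *good for* $L$ if an attempt succeeds and $R$ is not discarded. The lift is then $\theta$-wide, for the following reasons.

- The initial mean and all endpoints before the root step have the form $(z+m_R(\rho))/\sqrt2$. The bound $2N$ allows for the branches not taken.
- The root step has endpoints $\sqrt2m_L$ and $\sqrt2m_R$, both of magnitude at least $\theta$.
- Later steps follow Rule 3.

The lift adds at most $N+1$ to lengths and spans, and
$$\tfrac12+\tfrac\zeta2\mathbf 1[b(L)\le A]-\tfrac\zeta{16}\ \le\ P(R\text{ is good for }L\mid L)\ \le\ 0.51. \tag{4}$$

**Recursion.** Let $\mathcal E_0$ be the given event. Let $\mathcal E_{i+1}$ be the event that one child subtree satisfies $\mathcal E_i$ and the other is good for it. Put $P_i=P(\mathcal E_i)$ and $b_i=E[b\mid\mathcal E_i]$. By (4), independence and inclusion–exclusion,
$$P_{i+1}\ge P_i\big(1+\zeta\,P(b\le A\mid\mathcal E_i)-\zeta/8-P_i\big). \tag{5}$$
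As long as $P_i<p$, this gives $P_{i+1}\ge0.99P_i$. By (3) and (4),
$$P_{i+1}b_{i+1}\le\sqrt2\,P_i\,(0.51\,b_i+\mu).$$
Hence $b_{i+1}\le\frac34b_i+\frac32\mu$, and so $b_i\le(3/4)^iB+6\mu$.

After $O(\log2B)$ levels we therefore have $b_i\le A/2$. From then on, Markov's inequality and (5) give $P_{i+1}\ge(1+\zeta/4)P_i$. Thus $P_i\ge p$ for some $i\le k$, provided $C$ is large. □

### 3.4 Repeated squaring

LEMMA 6. *There are absolute constants $\theta,\gamma>0$ and positive integers $S,D$ such that, for every $j\ge0$, with probability at least $p/2$ the tree has a $\theta$-wide locked fan of order $j$ satisfying the following.*

*(i) The stem has at most $S$ steps. States along the stem, and final states of runs, have span at most $S$.*

*(ii) Assigned nodes have level less than $D(j+1)$. Each run has at most $D(2^{j+1}-1)$ steps, and its $r$th fork is among its first $D(2r+j)$ steps.*

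*(iii) Every step firmly covers $[-\theta,\theta]$, and every step after the stem firmly covers the key interval.*

*Proof.* Fix $B\ge4$ with $P(b>B)\le p/4$. We choose the remaining constants in the order $\theta\le1/2$, $S$, $D$, $\gamma$. Assume the statement for $j$. Let $\mathcal E$ be the event that such a fan exists and $b\le B$, so that $P(\mathcal E)\ge p/4$.

**Stage 1.** Obtain $L$ from $\mathcal E$ by Lemma 3 with parameter $B$. Take $R$ with $a(R)\le2$ and with mean of magnitude in $[1/2,2]$ and of the sign needed for Lemma 4. That lemma, with parameter 2, gives an event $\mathcal E'$ on which there is a $1/2$-wide fan of order $j$ with final spans 1. By (3), $b\le3B$ on $\mathcal E'$. These properties survive negation, so we may take $\mathcal E'$ invariant under it.

**Stage 2.** Obtain a new $L$ from $\mathcal E$ by Lemma 3 with parameter $6B$. Take $R\in\mathcal E'$ with mean of the needed sign, which has probability $P(\mathcal E')/2$. Apply Lemma 4 with parameter $3B$, and continue each resulting run by every run of $R$'s fan. By Rule 3 this is a $1/2$-wide fan of order $j+1$. Its final spans are 2, and $b\le15B$.

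**Stage 3.** Apply Lemma 3 with parameter $15B$ and width $1/2$. The fan is now locked and $1$-wide, its stem length is an absolute constant, and $b\le45B$. The probability of the construction so far is at least $\theta^{C_1}$, where $C_1$ does not depend on $j,\theta,S,D$ or $\gamma$.

The escapes in Stages 1 and 2 occur in two subtrees at fixed positions. They start from states of span at most $S+O(\log(1/\theta))$, of which there are finitely many. By Lemma 1 there is $N'=N'(\theta,S)$ that bounds their lengths and spans except with probability $\theta^{C_1}/2$. Discard this exception.

**Stage 4.** Apply Lemma 5 with $p_0=\theta^{C_1}/2$. With probability at least $p$, we get a locked fan of order $j+1$ and width $1/(C_2\log(1/\theta))$, in which the quantities in (i) are at most $C_2\log(1/\theta)$. Here $C_2$ is absolute. Fix $\theta$ so small that this width is at least $\theta$, and put $S=\lceil C_2\log(1/\theta)\rceil$. This also fixes $N'$.

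**Lengths.** Each new run consists of two inherited runs of order $j$ and some added steps. The number of added steps, their levels and spans, and the levels of the two inherited subtrees are bounded independently of $j$, $D$ and $\gamma$. Let $D$ exceed all these bounds. The level bound in (ii) follows, and the length is at most
$$2D(2^{j+1}-1)+D=D(2^{j+2}-1).$$
For $r\le2^j$, the $r$th fork occurs by step $D+D(2r+j)$. For larger $r$ it occurs by step
$$D+D(2^{j+1}-1)+D(2(r-2^j)+j)=D(2r+j).$$
This proves (ii).

**Firmness.** By Lemmas 3, 4 and 2, inherited steps firmly cover the new key interval, which contains $[-\theta,\theta]$. Added steps cover the intervals required in (iii), and they come from the finitely many states of span at most $D$.

The endpoints of a step at $u$ involve $g_u$, which occurs in no earlier endpoint. Almost surely, then, these containments are strict at both ends, and $a'<a$. Choose $\gamma$ so small that all such coverings are firm except with probability $p/2$. This choice is independent of $j$, and it gives (iii).

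**Base case.** With positive probability, $|X|\in[1/2,1]$, $g_\emptyset,g_0,g_1\in[10,11]$, and $a(T_u)\le1$ whenever $|u|=2$. The first step is then at the root. After either branch, $|m|\le12$ and $a>14$. Taking either branch and then going up gives a $1/2$-wide fan of order 0, with final spans 2 and $b\le11$. Apply Stages 3 and 4, treating all steps as added. We take $C_1$ large enough at the outset to include this case. □

LEMMA 7. *For every $\varepsilon>0$ there is $\beta>0$ such that the following holds for all large $j$. With probability at least $1-\varepsilon$, the tree has a fan of order $j$ in which assigned nodes have level less than $3Dj$, each run has its $r$th fork within $2D(r+j)$ steps, and every step has $a-a'\ge\beta$.*

*Proof.* Choose $k$ with $(1-p/2)^{2^k}\le\varepsilon/2$. Except with probability $\varepsilon/2$, some subtree at level $k$ has a fan as in Lemma 6.

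Every nonempty run $\pi$ of $L$ has a lift, constructed as follows. At steps in $L$, follow $\pi$. At the root, go toward $L$. At steps in $R$, move away from $m_L$. Since $R$ moves only while $m_L\in I_R$, Lemma 1 shows that it makes finitely many consecutive moves.

Lift the stem $k$ times in this way and apply Lemma 2. By (i), the possible stems form a finite set that does not depend on $j$. So there are $N_0$ and $\beta_0>0$ such that, except with probability $\varepsilon/2$, all their lifts have length and levels at most $N_0$ and have $a-a'\ge\beta_0$ at every step.

Steps after the stem firmly cover the key interval, whose half-length is at least $\beta_0$. They therefore have $a-a'\ge\gamma\beta_0$. Take $\beta=\gamma\beta_0$ and $j>\max(k,N_0)$, and use (ii). □

## 4. FINITE CONCEPTS

A finite concept has discrete labels, and it may test each attribute in many places. We show that neither feature disturbs the fan. Under the assumptions of Theorem 1, set
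$$j=\Big\lfloor\frac{\log q}{720D}\Big\rfloor,\qquad M=3Dj,\qquad K=24M,\qquad\eta=2^{-M}.$$
Then $j\to\infty$ and $2^{10K}\le\min(d,2^h)$. Let $\sigma^2\in[f,1]$ be the variance of the mean class of a concept subtree rooted at level $h$, and put $F^*=2^{h/2}F/\sigma$. Implied constants in this section may depend on $f$ and $\lambda$.

We use two standard results.

- **Mean central limit theorem [10].** A normalized sum of $n$ independent copies of a variable $\xi$ with mean 0 and variance 1 can be coupled to a standard normal variable with expected absolute difference $O(E|\xi|^3/\sqrt n)$.
- **Hoeffding's inequality [11].** A sum of independent variables with ranges of lengths $r_i$ deviates from its mean by at least $z$ with probability at most $2\exp(-2z^2/\sum r_i^2)$.

LEMMA 8. *The concept and the Gaussian tree can be coupled so that the following holds with probability tending to one. The concept's nodes at levels less than $K$ test distinct attributes, which we identify with the $x_u$. For every state $\rho$ assigning only nodes at levels less than $M$, and every $\chi$ that is either 1 or an unassigned attribute,*
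$$\big|E[(F^*-F_K)\chi\mid\rho]\big|\le2\eta.$$

*Proof.* For $d\ge8^H$, the concept is within $o(1)$ in total variation of one whose attributes are all distinct. Up to renaming and unused attributes, that model does not depend on $d$. We may therefore assume $d\le8^H$, which gives $\log d=O(M)$. Each test is chosen from at least $d/2$ attributes, so distinctness at levels less than $K$ fails with probability $O(4^K/d)=o(1)$.

Let $\bar F(\mathbf x)$ be the mean class of the subtree at the level-$K$ node $u$ reached by $\mathbf x$. Then $2^{h/2}\bar F/\sigma=2^{K/2}Y_u$. The $Y_u$ are independent, and each is a normalized sum of $2^{h-K}$ independent copies of a symmetric variable with variance 1 and magnitude at most $1/\sigma$. Couple each $Y_u$ with $X_u$. Then
$$E\max_{\mathbf x}\big|2^{h/2}\bar F/\sigma-F_K\big|=O(2^{2K-h/2})=o(\eta).$$
By Markov's inequality, it remains to bound the contribution of $F-\bar F$ by $\eta$.

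For a leaf $l$, let $|l|$ be its level, $y_l$ its class and $u(l)$ its ancestor at level $K$. Its *lower path* consists of the tests on its path at levels $K$ and beyond. We have $F-\bar F=\sum_ly_l\phi_l$, where
$$\phi_l=\mathbf 1[\mathbf x\text{ reaches }u(l)]\,\big(\mathbf 1[\mathbf x\text{ satisfies the lower path of }l]-2^{K-|l|}\big).$$
Let $t_l$ count the attributes on the lower path that also occur in the concept at levels less than $M$. If $t_l=0$ and $\chi$ is not on the lower path, then $E[\phi_l\chi\mid\rho]=0$ by independence. In all cases,
$$|E[\phi_l\chi\mid\rho]|\le2^{M+1+t_l-|l|}.$$
Since $|l|\ge h$, it follows that
$$V:=\frac{2^h}{\sigma^2}\sum_lE[\phi_l\chi\mid\rho]^2\le\frac{4^{M+1}}f\,(2W+Z_\chi),$$
where
$$W=\sum_l2^{-|l|}(4^{t_l}-1),\qquad Z_\chi=\sum_l2^{-|l|}\,\mathbf 1[\chi\text{ is on the lower path of }l].$$
Neither $W$ nor $Z_\chi$ depends on $\rho$.

Condition on the shape of the concept and on its first $K$ levels of tests. Since $H/d\le d^{-1/3}\le2^{-3K}$,
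$$E[W]\le(1+6\cdot2^M/d)^H-1=o(2^{-K/4}).$$
Each $Z_\chi$ is an average of $2^K$ independent variables in $[0,1]$ with means at most $2H/d$. It exceeds $2^{-K/4}$ with probability $\exp(-\Omega(2^{K/2}))$. So with high probability $W$ and all $Z_\chi$ are at most $2^{-K/4}$, and then $V=O(2^{-4M})$ for all $\rho$ and $\chi$.

Now condition on all the tests. The classes $y_l$ are still independent signs. By Hoeffding's inequality, the contribution of $F-\bar F$ exceeds $\eta$ with probability at most $2\exp(-\eta^2/2V)=\exp(-\Omega(4^M))$. A union bound over at most $3^{2^M}(d+1)$ pairs $(\rho,\chi)$ completes the proof. □

*Proof of Theorem 1.* Fix $\varepsilon>0$, and take the fan of Lemma 7 under the coupling of Lemma 8. At each of its states, $E[F_Kx_i\mid\rho]$ equals $c_u(\rho)$ if the unassigned attribute $x_i$ is $x_u$ with $|u|<K$, and it is zero otherwise.

For $F^*$, the absolute coefficient of the attribute chosen by the fan therefore exceeds zero and all the others by at least $\beta-4\eta\ge\beta/2$. By (1), its lead in gain is at least $f\beta^22^{-h}/8$, which exceeds $\tau$ for large $h$. By induction along the runs, every proper prefix of a run ends at a $\tau$-forced node of $DT_*$.

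With high probability, all these states satisfy
$$|m(\rho)|\le2^{M/2}\max_{|u|=M}|X_u|\le2^M.$$
Hence $|E[F\mid\rho]|\le2^{-h/2}(2^M+2\eta)\le1/3$, and each class has probability at least $1/3$.

Every run has at least $2^j$ steps. If $8Dj\le t<2^j$, its first $t$ steps contain at least $\lfloor t/(2D)\rfloor-j\ge t/(4D)$ forks. There are thus at least $2^{t/(4D)}$ distinct prefixes of length $t$.

Take $\kappa=1/(4D)$ and $\alpha=1/(1440D)$. For large $q$ we have $8Dj\le\log q$ and $q^\alpha<2^j$. The failure probability is at most $\varepsilon+o(1)$, and $\varepsilon$ was arbitrary. □

## 5. RELATED WORK

The closest results are worst-case constructions. Blanc, Lange and Tan [5] exhibit monotone concepts of size $s$ whose exact greedy trees have size $2^{\Omega(s)}$ under the uniform distribution. Blanc, Lange, Qiao and Tan [4] exhibit concepts of depth $k$ that require greedy depth $2^{\Omega(k)}$ under every balanced product distribution, even for constant accuracy. Theorem 1 has a smaller exponent than the first result and, unlike the second, concerns small errors. It holds, however, for almost every concept from a standard generator. We know of no earlier published superpolynomial bound for greedy trees on random tree concepts under the uniform distribution.

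On the positive side, Fiat and Pechyony [9] proved greedy splitting optimal for read-once DNF formulas and linear threshold functions. Brutzkus et al. [6] showed that it learns juntas under smoothed product distributions. Jackson and Servedio [12] learn random trees of logarithmic depth in polynomial time by a different algorithm.

In the stream setting, several authors have shown that the test of [8] needs correction and have proposed replacements [2, 7, 15]. Theorem 2 applies to any replacement that achieves reliability. Its first bound also applies to learners that revise their splits, such as that of Manapragada et al. [13].

Some ingredients of the proof are familiar. Repeated growth of the same subtree is the replication problem of Pagallo and Haussler [14]. The Gaussian tree is the Haar expansion of white noise. Making a critical process supercritical by adding one local configuration is in the spirit of the enhancements of Aizenman and Grimmett [1], although we do not use their theorem.

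## 6. FUTURE WORK

The constants $\alpha$ and $\kappa$ given by the proof are very small, and their best values remain to be found. The nodes we construct carry little probability, so the results do not rule out reaching a fixed accuracy with a tree of polynomial size.

The results also make no numerical prediction for the experiments of [8]. These used depth 18, allowed leaves after the first three levels, fixed the tie threshold at 5%, and usually added noise. Natural next cases are a fixed first leaf level with growing depth, larger tie thresholds, and attribute noise. Since the growth comes from replication, it would also be useful to know whether merging equivalent nodes removes it.

## 7. CONCLUSION

This paper studied the tree that Hoeffding trees aim to reproduce. For deep random concepts with leaves at comparable levels and enough uniform binary attributes, its size is exponential in a power of $\min(d,s)$, even when near-ties are broken freely. Data-driven learners that follow it reliably inherit a power-law lower bound on their error over a correspondingly long range of sample sizes. Improving on that bound requires changing the tree they aim for.
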